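# Sufficiency of Cut-Generating Functions by Fourier–Motzkin Elimination

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cornuéjols, Wolsey, and Yıldız proved that if $S$ lies in the cone generated by the columns of $R$, then every cut separating the origin from $\{x \geqslant 0 : Rx \in S\}$ is dominated by one that comes from a cut-generating function. This note gives a short proof from first principles. We eliminate $x$ from one linear system and read the function off the resulting inequalities. The argument needs no linear programming duality, no structure theorem for the dual polyhedron, and no extension or truncation step.

**Keywords:** Cut-Generating Functions, Intersection Cuts, Fourier–Motzkin Elimination

**Mathematics Subject Classification:** 90C11, 90C26

## 1 Introduction

Let $R = [r_1, \dots, r_n]$ be a real $q \times n$ matrix, and let $S \subset \mathbb{R}^q$ be nonempty and closed, with $0 \notin S$. The object of this note is the set

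$$X = X(R,S) := \{x \in \mathbb{R}^n_+ : Rx \in S\}. \tag{1}$$

The model goes back to [Joh81] and was developed in this generality in [CCD+15]. It covers Gomory's corner relaxation as well as complementarity constraints; see the survey [BCD15]. A *cut* is an inequality

$$c^\top x \geqslant 1 \tag{2}$$

that holds on $X$. Its coefficients may have either sign. After scaling, every valid inequality violated by the origin has this form. A cut $d^\top x \geqslant 1$ *dominates* (2) if $d_j \leqslant c_j$ for all $j \in [n] := \{1, \dots, n\}$.

Following [CCD+15], call $\rho : \mathbb{R}^q \to \mathbb{R}$ a *cut-generating function* for $S$ if

$$\sum_{j=1}^n \rho(r_j)\, x_j \geqslant 1 \tag{3}$$

holds on $X(R,S)$ whatever $n$ and $R$ are. Such functions come from convex sets. Let $V$ be a closed, convex neighborhood of the origin that is *$S$-free*, meaning that $S \cap \operatorname{int} V = \emptyset$. A *representation* of $V$ is a sublinear (that is, subadditive and positively homogeneous) function $\rho : \mathbb{R}^q \to \mathbb{R}$ with $V = \{r : \rho(r) \leqslant 1\}$. For such a function, (3) is called an *$S$-intersection cut*.

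In general, some cuts are dominated by no $S$-intersection cut [CCD+15, Example 6.1]. Positive results for nonnegative $c$ were obtained under additional hypotheses in [Zam09, CCZ10, CCD+15]. Cornuéjols, Wolsey, and Yıldız [CWY15] then answered a question of [CCD+15] with the following theorem, in which $\operatorname{cone} R := \{Rx : x \geqslant 0\}$.

**Theorem 1.1** ([CWY15]). *If $S \subset \operatorname{cone} R$, then for every cut $c^\top x \geqslant 1$ of $X(R,S)$ there is an $S$-intersection cut that dominates it.*

The proof in [CWY15] starts from the value function

$$h_c(r) := \min\{c^\top x : Rx = r,\ x \geqslant 0\}. \tag{4}$$

It shows that the dual polyhedron $P := \{y : R^\top y \leqslant c\}$ is nonempty, identifies $h_c$ with the support function of $P$ by strong duality, and decomposes $P$ into a polytope and a cone. Since $h_c = +\infty$ outside $\operatorname{cone} R$, it then builds a finite extension by means of an auxiliary column and an orthogonal projection. Kılınç-Karzan and Steffy [KS16] gave a shorter proof, the simplest earlier one known to us. As we recall their argument, it replaces the extension step by a truncation of $P$ to a bounded set. That route still requires the nonemptiness of $P$, strong duality, and a proof that a single truncation preserves the optimal value for all right-hand sides in $S$.

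The proof below has none of these steps. We eliminate $x$ from the system $Rx = r$, $x \geqslant 0$, $c^\top x \leqslant t$, and let $\rho(r)$ be the largest of the resulting lower bounds on $t$. The inequalities that do not involve $t$ can be discarded, because the hypothesis makes them hold on all of $S$. The only tool is the elimination step, whose short proof is included.

The ingredients are classical. Elimination is due to Fourier and Motzkin (see [Sch86, Section 12.2]), and it is a standard way to show that finitely generated cones are polyhedral [Zie95, Lecture 1]. The division of the inequalities of a polyhedral epigraph into vertical and nonvertical ones appears in [Roc70, Section 19]. Moreover, the proof of [CWY15, Lemma 2.3] already expresses $h_c$ on $\operatorname{cone} R$ as a finite maximum of linear functions, as an intermediate step obtained through duality. What this note adds is the observation that elimination alone yields the whole theorem.

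## 2 Proof of the Main Theorem

By a *polyhedral cone* we mean the solution set of finitely many homogeneous, non-strict linear inequalities. An equation counts as two inequalities.

**Lemma 2.1** (Fourier–Motzkin). *If $C \subset \mathbb{R}^m \times \mathbb{R}^n$ is a polyhedral cone, then so is $\{z \in \mathbb{R}^m : (z,x) \in C \text{ for some } x \in \mathbb{R}^n\}$.*

*Proof.* The coordinates of $x$ can be removed one at a time, so let $n = 1$. After positive scaling, each inequality of $C$ reads $f_i(z) \leqslant x$, or $x \leqslant g_k(z)$, or $p_l(z) \leqslant 0$, with $f_i, g_k, p_l$ linear. Finitely many bounds on a real number can be met together exactly when no lower bound exceeds an upper bound. Hence a suitable $x$ exists if and only if $f_i(z) \leqslant g_k(z)$ for all $i,k$ and $p_l(z) \leqslant 0$ for all $l$. ∎

*Proof of Theorem 1.1.* By Lemma 2.1, the set

$$K := \{(r,t) \in \mathbb{R}^q \times \mathbb{R} : Rx = r \text{ and } c^\top x \leqslant t \text{ for some } x \geqslant 0\}$$

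is described by finitely many inequalities $a^\top r \leqslant \beta t$. Since $(0,1) \in K$, each $\beta$ is nonnegative, and we may scale it to $1$ or $0$. Thus there are finite sets $A, B \subset \mathbb{R}^q$ such that

$$K = \{(r,t) : a^\top r \leqslant t \text{ for all } a \in A, \quad b^\top r \leqslant 0 \text{ for all } b \in B\}. \tag{5}$$

Let $s \in S$. By hypothesis, $s = Rx$ for some $x \geqslant 0$. Then $(s, c^\top x) \in K$, so $b^\top s \leqslant 0$ for all $b \in B$. On the other hand, for each $t < 1$ the validity of the cut gives $(s,t) \notin K$, so some $a \in A$ must satisfy $a^\top s > t$. In particular $A \neq \emptyset$, since $S \neq \emptyset$. Therefore

$$\rho(r) := \max_{a \in A} a^\top r \tag{6}$$

is a real-valued sublinear function on $\mathbb{R}^q$ with $\rho(s) \geqslant 1$ for all $s \in S$. The $j$th unit vector shows that $(r_j, c_j) \in K$, so $\rho(r_j) \leqslant c_j$ for all $j \in [n]$.

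The function $\rho$ represents the polyhedron $V := \{r : a^\top r \leqslant 1 \text{ for all } a \in A\}$, which has the origin in its interior. No $s \in S$ is interior to $V$, because $\rho(\lambda s) \geqslant \lambda > 1$ for every $\lambda > 1$. Hence (3) is an $S$-intersection cut, and it dominates $c^\top x \geqslant 1$. ∎

**Remark 2.2.** The function (6) is indeed cut-generating. For any matrix $R'$ with columns $r'_j \in \mathbb{R}^q$ and any $x \in X(R',S)$, sublinearity gives $\sum_j \rho(r'_j) x_j \geqslant \rho(R'x) \geqslant 1$.

## 3 Describing the $S$-Free Neighborhood of the Origin

This section is not needed for Theorem 1.1. It relates the polyhedron $V$ to the geometric construction in [CWY15, Section 3], which starts from

$$Q := \{Rx : x \geqslant 0,\ c^\top x \leqslant 1\}.$$

When the origin is on the boundary of $Q$, that construction enlarges $Q$ by adding generators. Ours enlarges $Q$ by deleting inequalities. Setting $t = 1$ in (5) gives a description of $Q$, and $V$ is obtained by dropping from it the inequalities that are tight at the origin. The next proposition shows that this changes nothing inside $\operatorname{cone} R$.

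**Proposition 3.1.** *Let $S \subset \operatorname{cone} R$, let $c^\top x \geqslant 1$ be a cut, and let $\rho$ and $V$ be as in Section 2. Then $\rho = h_c$ on $\operatorname{cone} R$, and $V \cap \operatorname{cone} R = Q$.*

*Proof.* Let $r \in \operatorname{cone} R$. Then $(r,t) \in K$ for some $t$, so $b^\top r \leqslant 0$ for all $b \in B$. By (5), we have $(r,t) \in K$ if and only if $t \geqslant \rho(r)$. By the definition of $K$, the minimum in (4) is therefore attained and equals $\rho(r)$. Taking $t = 1$ shows that $r \in Q$ if and only if $r \in V$. Since $Q \subset \operatorname{cone} R$, the second claim follows. ∎

**Example 3.2.** Take the data of [CWY15, Figure 1]: $r_1 = (1,3)$, $r_2 = (\tfrac32, \tfrac32)$, $r_3 = (2,-1)$, and $c = (1,1,-1)$. Let $S \subset \operatorname{cone} R$ be any set as in Section 1 for which $c^\top x \geqslant 1$ is valid. Write $r = (u,v)$. After solving $Rx = r$ for $x_1$ and $x_3$, the system defining $K$ becomes

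$$0 \leqslant x_2, \qquad \tfrac92 x_2 \leqslant u + 2v, \qquad 3x_2 \leqslant 3u - v, \qquad \tfrac{11}{2} x_2 \leqslant 7t + 2u - 3v.$$

Eliminating $x_2$ leaves

$$u + 2v \geqslant 0, \qquad 3u - v \geqslant 0, \qquad \tfrac17(3v - 2u) \leqslant t.$$

The first two inequalities describe $\operatorname{cone} R$ and are dropped. Thus $\rho(u,v) = \tfrac17(3v - 2u)$, and $V$ is the half-plane $3v - 2u \leqslant 7$. The resulting $S$-intersection cut is $x_1 + \tfrac{3}{14} x_2 - x_3 \geqslant 1$, which dominates $x_1 + x_2 - x_3 \geqslant 1$.
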